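# A Dichotomy for the Chvátal Rank of Relaxations of Binary Psd and Related Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Chvátal–Gomory rounding for the binary psd, boolean quadric, clique partitioning, multicut and cut polytopes of order $n$. By a relaxation we mean any compact convex subset of the unit cube with the same integer points as the polytope. We show that every relaxation has Chvátal rank $O(n^{7/2})$. Conversely, for fixed $0<\alpha<1$, every relaxation has rank $\Omega(n^{7/2})$ unless it describes a specified face, a copy of the polytope of order $\lfloor(1-\alpha)n\rfloor$, to within $2^{-\Omega(n^2)}$. So the rank is $\Theta(n^{7/2})$ even if one starts from all homogeneous facets of the binary psd polytope. The same holds for every relaxation with a linear lift of size $2^{o(n)}$ or a semidefinite lift of size at most $2^{n^{1/7}}$. Moreover, every sequence of relaxations of rank $o(n^{7/2})$ has an NP-hard membership problem.

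**Keywords:** Polyhedral combinatorics, cutting planes, semidefinite programming.

## 1 Introduction

The *Chvátal closure* of a compact convex set $K\subset\mathbb R^d$ is
$$K'=\{z\in K:\ a^Tz\le\lfloor \max\nolimits_{u\in K}a^Tu\rfloor\ \text{ for all } a\in\mathbb Z^d\}.$$
Put $K^{(0)}=K$ and $K^{(l+1)}=(K^{(l)})'$. The *Chvátal rank* $\mathrm{rk}(K)$ is the least $l$ for which $K^{(l)}$ is the convex hull of $K\cap\mathbb Z^d$.

Letchford & Sørensen [17] introduced the *binary psd polytope*, the integer hull of the positive semidefinite (psd) matrices in the unit cube, and linked it to four classical polytopes. They gave a sequence of ever stronger relaxations of it: the psd inequalities, the hypermetric correlation inequalities, inequalities of gap type, and finally the whole correlation cone. They also showed that even the last of these is not exact. It is natural to ask how much of the way to the integer hull such relaxations cover, and whether some other tractable relaxation covers more.

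We answer this question when progress is measured by Chvátal rank. For all five polytopes, $O(n^{7/2})$ rounds suffice from any relaxation in the unit cube. On the other hand, suppose that a relaxation has an error which is not exponentially small in $n^2$, on a standard face in which a constant fraction of the nodes is fixed. Then $\Omega(n^{7/2})$ rounds are needed. Nothing is assumed about the number, the coefficients or the origin of the inequalities that define the relaxation. As a result, an integrality gap, a lower bound for approximate extended formulations, or NP-hardness can each be turned into a rank bound of the optimal order.

Earlier lower bounds concern particular relaxations. Chvátal, Cook & Hartmann [4] treated standard formulations of several problems, including max-cut, and their bounds do not exceed the dimension $d$. Rothvoß & Sanità [18] constructed relaxations of knapsack polytopes with rank $\Omega(d^2)$. Benchetrit et al. [1] studied the worst relaxation of a given set of binary points. The classical complexity argument does apply to general families of formulations, but it shows only that the rank is unbounded unless NP = co-NP (see Schrijver [19, Chap. 23]). The general upper bound $O(d^2\log d)$ of Eisenbrand & Schulz [10] was recently improved to $O(d^2)$ by Del Pia [5], which gives $O(n^4)$ in our setting. Rounding of semidefinite constraints has been studied by de Meijer & Sotirov [6] and Dey et al. [7].

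The main theorem is stated in Sect. 2, and its upper bound is proved in Sect. 3. In Sect. 4 we construct a point of the boolean quadric polytope near which rounding is slow. In Sect. 5 we attach this point to an arbitrary error of an arbitrary relaxation, which gives the lower bound. The consequences are drawn in Sect. 6.

## 2 Relaxations

### 2.1 The Five Polytopes

We follow the notation of [17]. Let $V_n=\{1,\dots,n\}$. A binary psd matrix $M$ corresponds to a family of disjoint cliques on $V_n$, and is encoded by $x_i=M_{ii}$ and $y_{ij}=M_{ij}$.

- The binary psd polytope $\mathcal P_n$ is the convex hull of these vectors $(x,y)$.
- The boolean quadric polytope $\mathrm{BQP}_n$ is the convex hull of the binary vectors with $y_{ij}=x_ix_j$.
- The clique partitioning polytope $\mathrm{PAR}_n$ is the convex hull of the vectors $y$ of the partitions of $V_n$.
- The multicut polytope $\mathrm{MCUT}_n$ is the image of $\mathrm{PAR}_n$ under $y\mapsto \mathbf 1-y$.
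- The cut polytope $\mathrm{CUT}_n$ is the convex hull of the multicuts with at most two parts.

Throughout, $Q_n\subset\mathbb R^d$ is one of these polytopes. Each is full-dimensional, with $d=\Theta(n^2)$. A *relaxation* of $Q_n$ is a compact convex set $K\subseteq[0,1]^d$ whose integer points are the vertices of $Q_n$.

### 2.2 The Dichotomy

Let $3\le k\le n-4$, and call the nodes of $V_n\setminus V_k$ *spare*. We extend each vertex of $Q_k$ to a vertex of $Q_n$ as follows.

- For BQP, the spare nodes get the value 0.
- For CUT, the spare nodes join the shore of node 1.
- For $\mathcal P$, PAR and MCUT, the spare nodes form two new cliques, $\{k+1,\dots,n-2\}$ and $\{n-1,n\}$.

This defines an affine map $\varphi$ that takes $Q_k$ onto a face of $Q_n$. For a relaxation $K$ of $Q_n$, put
$$K[k]=\varphi^{-1}(K),\qquad \mathrm{err}_k(K)=\max_{u\in K[k]}\ \min_{p\in Q_k}\|u-p\|_\infty .$$

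**Theorem 1.** *There are absolute constants $c,C,m_0>0$ such that the following hold for each of the five polytopes and every relaxation $K$ of $Q_n$.*

*(a) $\mathrm{rk}(K)\le Cn^{7/2}$.*

*(b) If $n=k+m$ with $k\ge3$ and $m\ge m_0$, and $\mathrm{err}_k(K)\ge k^2\,2^{-cm^2}$, then $\mathrm{rk}(K)\ge c\,m^{7/2}$.*

Some tolerance in (b) is unavoidable. By Cramer's rule, the facets of $Q_n$ have integer normals with entries of absolute value at most $d!$. So a relaxation within $\ell_\infty$ distance $1/(d+1)!=2^{-\Theta(n^2\log n)}$ of $Q_n$ has rank at most one.

## 3 The Upper Bound

For a compact set $X$, write $\mathrm{wd}_X(e)=\max\{e^T(z-z'):z,z'\in X\}$. Let $S\subseteq\{0,1\}^d$ have a full-dimensional convex hull, and let $R\subseteq[0,1]^d$ be a rational polytope with $R\cap\mathbb Z^d=S$. We use two standard facts [19, Chap. 23]: $R'$ is a rational polytope, and $F'=R'\cap F$ for every face $F$ of $R$.

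The first result is the induction of Eisenbrand & Schulz [10], with steps of varying cost.

**Proposition 1.** *Let $a_0=0,a_1,\dots,a_p$ be integer vectors. Suppose that $\mathrm{wd}_R(a_i-\lambda_ia_{i-1})\le w_i$ for $1\le i\le p$, where $\lambda_i\ge0$ and the $w_i$ are positive integers. Then $a_p$ has the same maximum over $R^{(l)}$ as over $S$ whenever $l\ge2\sum_iw_i+2d\max_iw_i$.*

*Proof.* Say that $a$ is *settled* on a face $G$ of the cube in round $l$ if it has the same maximum over $R^{(l)}\cap G=(R\cap G)^{(l)}$ as over $S\cap G$, where $\max\emptyset=-\infty$. Let $l(i,j)$ be the first round in which $a_i$ is settled on all $j$-dimensional faces.

Clearly $l(i,0)=0$. If a polytope in $G$ misses two opposite facets of $G$, then some coordinate lies strictly between 0 and 1 on it, so its closure is empty. By induction, $l(0,j)\le j$.

Now let $i,j\ge1$, $\dim G=j$ and $l=\max\{l(i-1,j),l(i,j-1)\}$, and put $X=R^{(l)}\cap G$. If $S\cap G$ is empty, then so is $X$. Otherwise let $\gamma$ be the maximum of $a_i$ over $S\cap G$, and let $s\in S\cap G$ maximise $a_{i-1}$. For $z\in X$,
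$$a_i^T(z-s)\le\lambda_ia_{i-1}^T(z-s)+w_i\le w_i ,$$
so $a_i^Tz\le\gamma+w_i$.

Suppose that $a_i^Tz\le\gamma+w$ is valid for $X$, with $w\ge1$ an integer. The face of $X$ on which equality holds misses the facets of $G$, because $a_i$ is settled on them. Its closure is therefore empty. So the inequality is strict on $X'$, and $a_i^Tz\le\gamma+w-1$ is valid for $X''$. Repeating this step gives
$$l(i,j)\le\max\{l(i-1,j),\,l(i,j-1)\}+2w_i .$$
By induction, $l(i,j)\le2(w_1+\dots+w_i)+2j\max_hw_h$. □

The next bound depends on the mean width of $S$. For $\omega=d$ it gives the order $O(d^2)$ established by Del Pia [5].

**Proposition 2.** *Let $U$ be uniform on $[-\frac12,\frac12]^d$, and let $\omega\ge\max\{\sqrt d,\ \mathbb E\,\mathrm{wd}_S(U)\}$. Then $\mathrm{rk}(R)=O(d\omega)$.*

*Proof.* Define the norm $\|e\|_S=\mathrm{wd}_S(e)+\omega\|e\|_\infty$, and put $M=\lceil d/\omega\rceil$. An integer vector with entries in $[-M,M]$ is reached from 0 in at most $dM$ unit steps. By Proposition 1, after $2dM+2d=O(d\omega)$ rounds we have a polytope $R_1$ on which all such vectors have the same width as on $S$.

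Rounding a real vector $e$ with $\|e\|_\infty=M$ changes it by at most $d/2$ in the $\ell_1$ norm. Hence $\mathrm{wd}_{R_1}(e)\le\mathrm{wd}_S(e)+d\le\|e\|_S$. By homogeneity,
$$\mathrm{wd}_{R_1}(e)\le\|e\|_S\qquad(e\in\mathbb R^d).\tag{1}$$

Let $\Delta(z)=\min_{a\in\mathbb Z^d}\|z-a\|_S$. By Markov's inequality, the set $B=\{e\in(-\frac12,\frac12)^d:\|e\|_S\le3\omega\}$ has volume greater than $\frac12$. Let $0<\rho\le1$, and suppose that points $z_1,\dots,z_g$ satisfy $\Delta(z_i-z_j)>6\rho\omega$ for $i\ne j$. Then the sets $z_i+\rho B$ are disjoint in $\mathbb R^d/\mathbb Z^d$, so
$$g<2\rho^{-d}.\tag{2}$$
The case $\rho=1$ shows that $\Delta\le6\omega$ everywhere.

Let $a$ be an integer facet normal of $\mathrm{conv}(S)$ with $\|a\|_\infty\le d!$. Choose $p=O(d\log d)$ with $4^p\ge(d+1)!$. For $0<i<p$, let $t_i$ minimise $\Delta(ta)$ over the interval $J_i=[\frac12 4^{i-p},\frac32 4^{i-p}]$, and let $a_i$ be an integer vector nearest to $t_ia$ in the norm $\|\cdot\|_S$. Put $t_0=4^{-p}$, $a_0=0$, $t_p=1$ and $a_p=a$. The errors $\theta_i=\|a_i-t_ia\|_S$ satisfy $\theta_0\le\omega$, $\theta_p=0$ and $\theta_i\le6\omega$.

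Let $H_\rho=\{0<i<p:\theta_i>6\rho\omega\}$, and consider the points $\sum_{i\in H}4^{i-p}a$ for $H\subseteq H_\rho$. The difference of two of them is $\pm ta$ with $t\in J_i$, where $i$ is the largest index at which the two subsets differ. So (2) applies, and $|H_\rho|\le1+d\log_2(1/\rho)$. It follows that
$$\sum_{0<i<p}\theta_i=6\omega\int_0^1|H_\rho|\,d\rho=O(d\omega).$$

Finally, $\lambda_i=t_i/t_{i-1}$ is at most 12, so $\|a_i-\lambda_ia_{i-1}\|_S\le\theta_i+12\theta_{i-1}$. By (1), Proposition 1 applies to $R_1$ with $w_i=1+\lfloor\theta_i+12\theta_{i-1}\rfloor$. The facet is thus obtained after $O(p+d\omega)=O(d\omega)$ further rounds. □

*Proof of Theorem 1(a).* By separating $K$ from each binary point outside it, we enclose $K$ in a rational polytope $R\subseteq[0,1]^d$ with the same integer points. Closure is monotone, so it suffices to bound $\mathrm{rk}(R)$.

Let $E$ be the symmetric matrix with diagonal entries $U_i$ and off-diagonal entries $U_{ij}/2$. Its operator norm has expectation $O(\sqrt n)$ [20, Sect. 4.4]. For a binary psd matrix $M$,
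$$|\langle E,M\rangle|\le\|E\|\operatorname{tr}M\le n\|E\|.$$
So we can take $\omega=O(n^{3/2})$ for $\mathcal P_n$. The other four polytopes arise from $\mathcal P_n$ by taking subsets, projecting onto $y$ and complementing, so the same bound holds for them. Now apply Proposition 2. □

## 4 A Hard Point

For a point $z^\circ\in\mathrm{BQP}_N$, write
$$\delta(a)=\max\{a^Tz:z\in\mathrm{BQP}_N\}-a^Tz^\circ .$$
This section is devoted to the following result.

**Proposition 3.** *There is $c_1>0$ such that, for all large $N$, there exist a point $z^\circ\in\mathrm{BQP}_N$, the unit vector $v$ of a $y$-coordinate, and numbers $T\ge2^{c_1N^2}$ and $W\in[c_1N^{3/2},N^{3/2}]$ with these properties:*

*(i) $z^\circ+\varepsilon v\notin\mathrm{BQP}_N$ for all $\varepsilon\ne0$;*

*(ii) $\delta(a)\ge W$ for every integer vector $a$ with $T\le|a^Tv|\le T^2$.*

The point will lie on a face that satisfies an equation with very large coefficients. Property (ii) says that this equation has no good integer approximation over a long range of scales.

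### 4.1 The Trace Norm

Let $\|D\|_*$ denote the sum of the singular values of $D$. We need two facts about this norm. The first uses the sine device of Krivine [14].

**Proposition 4.** *Let $f(g,h)$ be a quadratic polynomial in two binary vectors, and let $D$ be the matrix of coefficients of the products $g_ih_j$. Then the maximum of $f$ exceeds its mean by at least $\|D\|_*/8$.*

*Proof.* Choose $\Gamma$ with operator norm at most 1 and $\langle D,\Gamma\rangle=\|D\|_*$. Put $\Sigma_{ij}=\sin(\pi\Gamma_{ij}/4)$. The operator norm is submultiplicative for entrywise products, so $\|\Sigma\|\le\sinh(\pi/4)<1$. Hence there is a centred Gaussian vector with covariance matrix $\left(\begin{smallmatrix}I&\Sigma\\ \Sigma^T&I\end{smallmatrix}\right)$.

Let $(g,h)$ indicate its positive coordinates. Each of $g$ and $h$ is uniformly distributed, and $\mathrm{Cov}(g_i,h_j)=\arcsin(\Sigma_{ij})/(2\pi)=\Gamma_{ij}/8$. So the expectation of $f$ is its uniform mean plus $\|D\|_*/8$. □

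**Proposition 5.** *For every $\theta>0$ there is $\beta>0$ such that, for all $\ell$, at most $2^{\theta\ell^2}$ integer matrices of order $\ell$ have $\|D\|_*\le\beta\ell^{3/2}$.*

*Proof.* Let $0<\beta<1$. Among these matrices, take a maximal set $\mathcal N$ whose pairwise Frobenius distances exceed $\sqrt\beta\,\ell$. Let $G$ have independent standard Gaussian entries. Sudakov's inequality and the bound $\mathbb E\|G\|\le2\sqrt\ell$ [20, Sects. 7.3–7.4] give, for an absolute constant $C_1$,
$$\sqrt\beta\,\ell\sqrt{\ln|\mathcal N|}\le C_1\,\mathbb E\max_{D\in\mathcal N}\langle G,D\rangle\le2C_1\beta\ell^2 .$$
So $|\mathcal N|\le\exp(4C_1^2\beta\ell^2)$.

Every matrix being counted differs from a member of $\mathcal N$ by an integer matrix $X$ with $\sum|X_{ij}|\le\sum X_{ij}^2\le\beta\ell^2$. The number of such $X$ is at most
$$\beta^{-\beta\ell^2}\Big(\sum_{z\in\mathbb Z}\beta^{|z|}\Big)^{\ell^2}=\Big(\beta^{-\beta}\,\frac{1+\beta}{1-\beta}\Big)^{\ell^2}.$$
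For small $\beta$, the product of the two bounds is at most $2^{\theta\ell^2}$. □

### 4.2 Tests

Let $I$ and $J$ be finite sets. For $A\in\mathbb R^{I\times J}$, write $A(U,V)=\sum_{i\in U,j\in V}A_{ij}$. A *test* is a pair $(\mathcal U,\mathcal V)$, where $\mathcal U$ is a family of disjoint subsets of $I$ and $\mathcal V$ is a family of disjoint subsets of $J$. Empty subsets are allowed. The *residual* of $A$ in the test is the matrix $(A(U,V))_{U\in\mathcal U,V\in\mathcal V}$.

We identify linear functions on $\mathrm{BQP}_N$ with quadratic polynomials in $N$ binary variables.

**Proposition 6.** *Let $(\mathcal U_\mu,\mathcal V_\mu)$ be tests with residuals $R_\mu(\cdot)$, and let $\omega_\mu>0$ be weights with sum 1. Suppose that*
$$N\ge|I|+|J|+2+\sum_\mu(|\mathcal U_\mu|+|\mathcal V_\mu|+1).$$
*Name some of the $N$ variables $\xi_i$ $(i\in I)$ and $\eta_j$ $(j\in J)$. Then there is $z^\circ\in\mathrm{BQP}_N$ with the following properties.*

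*(i) If some matrix $A^\circ$ has all residuals zero and $A^\circ_{ij}\neq0$, then any change of $z^\circ$ in the coordinate $\xi_i\eta_j$ alone gives a point outside $\mathrm{BQP}_N$.*

*(ii) If $A$ is the matrix of coefficients of the products $\xi_i\eta_j$ in $a$, then $\delta(a)\ge\frac1{32}\sum_\mu\omega_\mu\|R_\mu(A)\|_*$.*

*Proof.* Introduce variables $g_{\mu U}$ $(U\in\mathcal U_\mu)$ and $h_{\mu V}$ $(V\in\mathcal V_\mu)$, and selectors $s_\mu$, $s'$ and $s''$. Impose the following equations in order.

1. $(s'+s''+\sum_\mu s_\mu-1)^2=0$, and $s'\xi_i=s''\eta_j=0$ for all $i$ and $j$.
2. $\xi_i(1-g_{\mu U})=0$ for $i\in U\in\mathcal U_\mu$.
3. $s_\mu(g_{\mu U}-\xi_i)=0$ for $i\in U\in\mathcal U_\mu$, and $s_\mu\xi_i=0$ if no set of $\mathcal U_\mu$ contains $i$.
4. The analogues of 2 and 3 for $\eta$ and $h$.

Each left-hand side is quadratic, and is non-negative on the binary points that satisfy the earlier equations. So the equations define a face $F$ of $\mathrm{BQP}_N$. At a vertex of $F$, either $\xi=0$, or $\eta=0$, or for some $\mu$ we have $\xi=\sum_Ug_{\mu U}\mathbf 1_U$ and $\eta=\sum_Vh_{\mu V}\mathbf 1_V$.

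For each $\mu$ and each $\sigma,\tau\in\{0,1\}$, define a set $Z_{\mu\sigma\tau}$ of vertices of $F$ as follows. The vectors $g_\mu$ and $h_\mu$ are arbitrary, all other $g$- and $h$-variables equal 1, and
$$\xi=\sigma\sum_Ug_{\mu U}\mathbf 1_U,\qquad\eta=\tau\sum_Vh_{\mu V}\mathbf 1_V.$$
The active selector is $s'$ if $\sigma=0$, is $s''$ if $(\sigma,\tau)=(1,0)$, and is $s_\mu$ otherwise. Unused variables equal 0. Let $z^\circ$ be the convex combination of the barycentres of the sets $Z_{\mu\sigma\tau}$ with weights $\omega_\mu/4$.

For (i), note that $\sum A^\circ_{ij}\xi_i\eta_j=0$ on $F$. The changed point violates this equation, so it is not in $F$. It does satisfy 1–4, since these contain no product $\xi_i\eta_j$. Hence it is not in $\mathrm{BQP}_N$.

For (ii), restrict $a$ to $Z_{\mu\sigma\tau}$. This gives a quadratic polynomial in $(g_\mu,h_\mu)$. The matrix of coefficients of the products $g_{\mu U}h_{\mu V}$ has the form
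$$D_{\mu\sigma\tau}=\sigma\tau R_\mu(A)+\sigma X_\mu+\tau X'_\mu+X''_\mu ,$$
where $X_\mu$, $X'_\mu$ and $X''_\mu$ do not depend on $\sigma$ or $\tau$. Thus $R_\mu(A)=D_{\mu11}-D_{\mu10}-D_{\mu01}+D_{\mu00}$. By Proposition 4,
$$\delta(a)\ge\sum_{\mu,\sigma,\tau}\frac{\omega_\mu}{4}\cdot\frac{\|D_{\mu\sigma\tau}\|_*}{8}\ge\frac1{32}\sum_\mu\omega_\mu\|R_\mu(A)\|_* .\qquad\square$$

### 4.3 The Construction

*Proof of Proposition 3.* Let $L$ be the largest even integer with $23L\le N$, and put $q=2^L$. Let $I=\{0,\dots,L\}\times\{1,2\}$ and $F_i=\{(i,1),(i,2)\}$. Let $J$ consist of *main* columns $0,\dots,L+1$ and *auxiliary* columns $1^*,\dots,L^*$.

A *digit system* is a sequence $E_1,\dots,E_L$ of subsets of $\{2,4,\dots,L-2\}$ with $E_j=\emptyset$ for $j\le L/2$. For large $L$ there are at least $2^{L^2/5}$ digit systems. Given one, put $G_j=\bigcup_{i\in E_j}F_i$.

*The tests.* There are four *large* tests, each of weight $1/8$. For $\pi\in\{0,1\}$ and $\nu\in\{1,2\}$, the family $\mathcal U$ consists of the sets $F_i\cup\{(i+1,\nu)\}$ with $0\le i<L$ and $i\equiv\pi \pmod 2$. The family $\mathcal V$ consists of the singletons of the main columns.

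There are also $4L+1$ *small* tests, each of weight $1/(8L+2)$, and each with one set on either side. They are $(F_0,\{L+1\})$ and, for $1\le j\le L$,
$$(F_0,\{j+1,j^*\}),\quad(F_L,\{j,j^*\}),\quad(G_j,\{0,j^*\}),\quad(F_0\cup F_L\cup G_j,\{j^*\}).\tag{3}$$
Proposition 6 needs $22L+21\le N$ variables. Let $z^\circ$ be the point that it gives, and let $v$ be the unit vector of the coordinate $\xi_{(1,1)}\eta_0$.

*Property (i).* Put $\theta_0=1$ and $\theta_{L+1}=0$. Define $\theta_L,\dots,\theta_1$ in turn by
$$\theta_{j+1}+q\theta_j+\sum_{i\in E_j}(-2)^i=0 .$$
On the main columns, let $A^\circ_{(i,\nu),j}=(-2)^i\theta_j/2$. Let column $j^*$ be the negative of column $j+1$ on $F_0$, of column $j$ on $F_L$, and of column 0 on the other rows. All residuals of $A^\circ$ vanish, and $A^\circ_{(1,1),0}=-1$. So (i) holds for every digit system.

*Property (ii).* By Proposition 5, there is a constant $0<\beta<1$ such that, for large $L$, at most $2^{L^2/20}$ integer $L\times(L+2)$ matrices have trace norm at most $\beta L^{3/2}$. Put
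$$W=\beta L^{3/2}/256,\qquad T=2^{L^2/20}.$$
We show by counting that (ii) holds for some digit system.

Suppose that it fails for a given one, so that an integer vector $a$ has $\delta(a)<W$ and $T\le|a^Tv|\le T^2$. With $A$ as in Proposition 6, define the integers
$$S_{ij}=A(F_i,\{j\}),\qquad D_{ij}=S_{i+1,j}+2S_{ij},\qquad b_j=S_{0,j+1}+S_{Lj}+\sum_{i\in E_j}S_{i0}.$$
Here $D$ has rows $0\le i<L$ and columns $0\le j\le L+1$, and $b_j$ is defined for $1\le j\le L$.

The matrix $D$ is the sum of the four large residuals, padded with zero rows. The number $S_{00}+a^Tv$ is an entry of one of them. The number $b_j$ is the sum of the first three residuals in (3), minus the fourth. So, for large $L$, Proposition 6(ii) gives
$$\|D\|_*\le\beta L^{3/2},\qquad|b_j|\le L^3,\qquad|S_{0,L+1}|\le L^3,\qquad T/2\le|S_{00}|\le2T^2.\tag{4}$$

Call any integer tuple $(D,b,S_{0,L+1},S_{00})$ that satisfies (4) a *record*. The set of records does not depend on the digit system. For large $L$, its size is at most
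$$2^{L^2/20}\,(2L^3+1)^{L+1}\,(4T^2+1)<2^{L^2/5}.$$
It therefore suffices to show that a record arises from at most one digit system.

We have $S_{ij}=(-2)^iS_{0j}+Y_{ij}$, where $Y_{ij}=\sum_{l<i}(-2)^{i-1-l}D_{lj}$. Hence
$$S_{0,j+1}+qS_{0j}+\sum_{i\in E_j}S_{i0}=b_j-Y_{Lj}\qquad(1\le j\le L).$$
Multiply by $(-q)^{L-j}$ and sum over $j$. The first two terms telescope to $S_{0,L+1}-q^LS_{01}$, which gives
$$\sum_{j}\sum_{i\in E_j}(-q)^{L-j}S_{i0}\equiv\sum_j(-q)^{L-j}(b_j-Y_{Lj})-S_{0,L+1}\pmod{q^L}.\tag{5}$$

The record determines the right-hand side of (5) and all the numbers $S_{i0}$. By (4), $|Y_{i0}|\le2^iL^3\le 2^i|S_{00}|/10$. So each term $(-q)^{L-j}S_{i0}$ that can occur on the left has absolute value between $0.9$ and $1.1$ times $2^{i+L(L-j)}|S_{00}|$.

The exponents $i+L(L-j)$ that can occur are distinct even integers below $L^2/2$. Hence, in absolute value, each term exceeds the sum of all smaller ones, and all the terms together sum to at most $4T^2\,2^{L^2/2}<q^L$. Distinct sets of terms thus have distinct sums modulo $q^L$. So (5) determines the digit system. □

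## 5 The Lower Bound

### 5.1 Slow Rays

Following a point along a ray through successive closures goes back to [4]. Rothvoß & Sanità [18, Lemma 3] linked its speed to Diophantine approximation. We use the following variant of their lemma.

**Proposition 7.** *Let $K$ be a compact convex set with integer hull $Q$. Let $z\in Q$ and $v\in\mathbb Z^d$ satisfy $z+\varepsilon v\notin Q$ for all $\varepsilon>0$. Let $T\ge2$ and $W\ge1$, and suppose that*
$$\delta_Q(a):=\max\nolimits_{u\in Q}a^Tu-a^Tz\ge W$$
*for all $a\in\mathbb Z^d$ with $T\le a^Tv\le T^2$. If $z+v/(2T)\in K$, then $\mathrm{rk}(K)\ge W\ln(T/(2W))$.*

*Proof.* Put $\varepsilon_l=(1+1/W)^{-l}/(2T)$. For $l\le W\ln(T/(2W))$ we have $\varepsilon_l\ge W/T^2$. We show by induction that $z_l=z+\varepsilon_lv$ lies in $K^{(l)}$ for these $l$. Since $z_l\notin Q$, this proves the claim.

Suppose that $z_{l-1}\in K^{(l-1)}$. Then $z_l\in K^{(l-1)}$ by convexity. Let $a\in\mathbb Z^d$ and $t=a^Tv$. If $\varepsilon_lt\le\delta_Q(a)$, then $a^Tz_l$ is at most the integer $\max_{u\in Q}a^Tu$, so $z_l$ satisfies the cut with normal $a$.

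Suppose instead that $\varepsilon_lt>\delta_Q(a)$, so that $t\ge1$. If $t<T$, then $\lambda=\lceil T/t\rceil$ satisfies $T\le\lambda t\le2T\le T^2$. This gives
$$\delta_Q(a)=\delta_Q(\lambda a)/\lambda\ge Wt/(2T)\ge\varepsilon_lt,$$
a contradiction. If $T\le t\le T^2$, then $\varepsilon_lt>\delta_Q(a)\ge W$. If $t>T^2$, then $\varepsilon_lt\ge W$ because $\varepsilon_l\ge W/T^2$. In both cases $a^Tz_{l-1}-a^Tz_l=\varepsilon_lt/W\ge1$, so again $z_l$ satisfies the cut. □

### 5.2 Gluing Two Faces

We now place a boolean quadric polytope inside $Q_n$ so that it interacts with the face $\varphi(Q_k)$ through one prescribed coordinate only. Let $e_{ij}$ denote the unit vector of $y_{ij}$, in any of the spaces involved.

**Proposition 8.** *Let $Q$ be $\mathcal P$, PAR or BQP. Let $n=k+m$ with $m\ge4$, and let $i,j\in V_k$ be distinct. There are a set $U\ni i,j$ of $N\ge m-2$ nodes, a number $\kappa\in\{1,2\}$, and an affine map $\psi$ with integer coefficients, with the following properties. Here $\mathrm{BQP}_N$ is indexed by $U$.*

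*(i) $\psi(\mathrm{BQP}_N)\subseteq Q_n$, and the linear part of $\psi$ takes $e_{ij}$ to $\kappa e_{ij}$.*

*(ii) If real vectors $p$ and $z$ satisfy $\frac12(\varphi(p)+\psi(z))\in Q_n$, then there is $\tau\in\mathbb R$ with $p+\kappa\tau e_{ij}\in Q_k$ and $z-\tau e_{ij}\in\mathrm{BQP}_N$.*

*Proof.* Put $O=V_k\setminus\{i,j\}$. We reserve some spare nodes as markers, let $B$ be the set of the remaining spare nodes, and put $U=B\cup\{i,j\}$. In each case we define $\psi$, and exhibit a face $F$ of $Q_n$ whose vertices are exactly those of $\varphi(Q_k)$ and $\psi(\mathrm{BQP}_N)$.

*The case BQP.* There is one marker $r$. The map $\psi$ extends a binary vector on $U$ by $x_r=1$ and $x_a=0$ for $a\in O$. So $\kappa=1$. The face $F$ is given by $y_{ar}=0$ $(a\in O)$ and $y_{br}=x_b$ $(b\in B)$. The coordinate $x_r$ equals 0 on the image of $\varphi$ and 1 on the image of $\psi$.

*The cases $\mathcal P$ and PAR.* The markers are $r=k+1$, $s=k+2$, $r'=n-1$ and $s'=n$. Thus $\varphi$ adds the cliques $\{r,s\}\cup B$ and $\{r',s'\}$. The map $\psi$ takes $w\in\{0,1\}^U$ to the partition
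$$\{s,s'\},\qquad\{r\}\cup\{a\in U:w_a=1\},\qquad\{r'\}\cup O\cup\{a\in U:w_a=0\}.$$
For $a,b\in U$ this gives $y_{ar}=w_a$ and $y_{ab}=1-w_a-w_b+2w_aw_b$. Every other coordinate is constant or of the form $1-w_a$. So $\psi$ is an integer affine map on $\mathrm{BQP}_N$, and $\kappa=2$.

To obtain $F$, impose the following equations in order. For $\mathcal P_n$, first impose $x_a=1$ at all spare nodes.

1. $y_{rr'}=y_{rs'}=y_{r's}=0$; $\ y_{as}=y_{as'}=0$ $(a\in V_k)$; $\ y_{ar}=0$ $(a\in O)$; $\ y_{bs'}=0$ $(b\in B)$.
2. $y_{rs}+y_{ss'}=1$; $\ y_{r's'}+y_{ss'}=1$; $\ y_{br}+y_{br'}=1$ $(b\in B)$.
3. $y_{ar}+y_{ar'}=y_{ss'}$ $(a\in V_k)$.

The images of $\varphi$ and $\psi$ satisfy all of these. Given 1, transitivity shows that the left-hand sides in 2 are at most 1. So 1 and 2 define a face. Consider one of its vertices.

If $y_{ss'}=0$, then $r$ is with $s$, and $r'$ is with $s'$. Each $b\in B$ avoids $s'$, so it is with $r$. No node of $V_k$ joins either of these cliques. Hence the vertex lies in $\varphi(Q_k)$, and both sides of 3 vanish.

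If $y_{ss'}=1$, then $r$, $r'$ and $s$ lie in three different cliques, so $y_{ar}+y_{ar'}\le y_{ss'}$. Equality holds for all $a\in V_k$ exactly when the vertex lies in $\psi(\mathrm{BQP}_N)$.

Thus 1–3 define the required face. The coordinate $y_{ss'}$ equals 0 on the image of $\varphi$ and 1 on the image of $\psi$.

*Proof of (ii).* The point $\frac12(\varphi(p)+\psi(z))$ lies in $Q_n$ and satisfies the equations of $F$. So it equals $(1-\lambda)\varphi(p')+\lambda\psi(z')$ for some $p'\in Q_k$, $z'\in\mathrm{BQP}_N$ and $\lambda\in[0,1]$. The coordinate $x_r$, or $y_{ss'}$, gives $\lambda=\frac12$. Therefore
$$\varphi(p')-\varphi(p)=\psi(z)-\psi(z').$$
The left-hand side vanishes in every coordinate that involves a spare node. The coordinates $y_{ar}$ $(a\in U)$ show that $z$ and $z'$ have the same $x$-part. The coordinates $y_{ab}$ with $a,b\in U$ and $\{a,b\}\neq\{i,j\}$ then show that $z-z'=\tau e_{ij}$ for some $\tau$. It follows that $p'-p=\kappa\tau e_{ij}$. □

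### 5.3 Proof of Theorem 1(b)

*Reduction to three polytopes.* Complementing preserves both rank and error, so the case MCUT follows from the case PAR.

For CUT, let $\chi$ be the covariance mapping rooted at node 1 [9]. It takes $(x,y)$ to the vector with entry $x_a$ on the edge $1a$ and entry $x_a+x_b-2y_{ab}$ on the edge $ab$. It is an invertible linear map with integer coefficients, it takes $\mathrm{BQP}_{n-1}$ onto $\mathrm{CUT}_n$, and it commutes with the maps $\varphi$. Put $\tilde K=\chi^{-1}(K)$. Every cut for $K$ pulls back to a cut for $\tilde K$, so by induction $\chi(\tilde K^{(l)})\subseteq K^{(l)}$. Hence $\mathrm{rk}(K)\ge\mathrm{rk}(\tilde K)$. Also, $\mathrm{err}_{k-1}(\tilde K)\ge\mathrm{err}_k(K)/4$.

It therefore suffices to treat $\mathcal P$, PAR and BQP under slightly weaker assumptions: $k\ge2$, the $x$-coordinates of $K$ lie in $[0,1]$, its $y$-coordinates lie in $[-1,1]$, and $\mathrm{err}_k(K)\ge k^22^{-cm^2}/4$.

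*From an error to a coordinate ray.* The polytope $Q_k$ contains an $\ell_\infty$ ball of radius $\rho=1/(2k^2)$. For $\mathrm{PAR}_k$, take $0\le y_{ab}\le2\rho$, which lies in the simplex spanned by 0 and the unit vectors. For $\mathrm{BQP}_k\subseteq\mathcal P_k$, add the conditions $2(k-1)\rho\le x_a\le2k\rho$. This box lies in the simplex
$$y\ge0,\qquad x_a\ge\sum\nolimits_by_{ab}\quad(a\in V_k),\qquad\sum x_a-\sum y_{ab}\le1,$$
whose vertices are the points of $\mathrm{BQP}_k$ given by node sets of size at most two.

Let $o$ be the centre of the ball, and let $u\in K[k]$ attain $\mathrm{err}_k(K)$. Let $p=(1-\lambda)u+\lambda o$ be the last point of $Q_k$ on the segment from $o$ to $u$. Then $\mathrm{err}_k(K)\le\|u-p\|_\infty\le2\lambda$. By convexity, $K[k]$ contains the $\ell_\infty$ ball about $p$ of radius
$$\lambda\rho\ge2^{-cm^2}/16.\tag{6}$$

Some facet inequality of $Q_k$ is tight at $p$ and violated by $u$. It must involve a $y$-variable, since a valid inequality in $x$ alone holds throughout $[0,1]^k$. So there are $i,j\in V_k$ and a sign $\sigma$ such that
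$$p+\varepsilon\sigma e_{ij}\notin Q_k\qquad(\varepsilon>0).\tag{7}$$

*Attaching the hard point.* Apply Proposition 8 to this pair. Take $z^\circ$, $T$ and $W$ from Proposition 3, with the variables labelled so that $v=e_{ij}$. Put
$$\hat z=\tfrac12\big(\varphi(p)+\psi(z^\circ)\big)\in Q_n,\qquad\hat v=\sigma\kappa e_{ij}.$$
Then
$$\hat z+\varepsilon\hat v=\tfrac12\big(\varphi(p+2\varepsilon\sigma\kappa e_{ij})+\psi(z^\circ)\big).\tag{8}$$
We check the three hypotheses of Proposition 7, with $W/2$ in place of $W$.

First, suppose that the point (8) lies in $Q_n$ for some $\varepsilon>0$. Proposition 8(ii) gives $\tau$ with
$$z^\circ-\tau e_{ij}\in\mathrm{BQP}_N,\qquad p+(2\varepsilon\sigma+\tau)\kappa e_{ij}\in Q_k.$$
By Proposition 3(i) we have $\tau=0$, which contradicts (7).

Second, let $a$ be an integer vector with $T\le a^T\hat v\le T^2$, and let $\bar a$ be its pullback under the linear part of $\psi$. Then $\bar a$ is integral, and $|\bar a^Tv|=a^T\hat v$. Since $\varphi(p)\in Q_n$, Proposition 3(ii) gives
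$$\max_{z\in Q_n}a^Tz-a^T\hat z\ \ge\ \tfrac12\Big(\max_{z\in Q_n}a^Tz-a^T\psi(z^\circ)\Big)\ \ge\ \tfrac12\delta(\bar a)\ \ge\ W/2 .$$

Third, $T\ge2^{c_1(m-2)^2}$. If $c<c_1$ and $m$ is large, then the radius (6) is at least $2/T$. So for $\varepsilon=1/(2T)$, the point (8) is the midpoint of two points of $K$.

Proposition 7 now gives $\mathrm{rk}(K)\ge\frac W2\ln(T/W)=\Omega(m^{7/2})$. Decreasing $c$ if necessary completes the proof. □

## 6 Consequences

### 6.1 Known Inequalities

Let $\mathrm{COR}_n$ be the correlation cone, that is, the cone generated by $\mathrm{BQP}_n$. By [17], its facets are the homogeneous facets of $\mathcal P_n$. So it satisfies the psd inequalities, the hypermetric correlation inequalities and their strengthening of gap type. Its section $x=\mathbf 1$ is the set partitioning relaxation of $\mathrm{PAR}_n$, known in correlation clustering as the cluster LP [3].

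The *rounded psd* inequalities for $\mathrm{CUT}_n$, called $k$-gonal in [17], are $\sum_{i<j}a_ia_jy_{ij}\le\lfloor(\sum_ia_i)^2/4\rfloor$ for $a\in\mathbb Z^n$ with odd sum.

**Corollary 1.** *The following have Chvátal rank $\Theta(n^{7/2})$:*

*(i) every relaxation of $\mathcal P_n$ that contains $\mathrm{COR}_n\cap[0,1]^d$;*

*(ii) every relaxation of $\mathrm{PAR}_n$ that contains $\{y:(\mathbf 1,y)\in\mathrm{COR}_n\}$;*

*(iii) every relaxation of $\mathrm{CUT}_n$ that contains the polytope defined by the rounded psd inequalities.*

*Proof.* For (i) and (ii), take $k=5$. Let $x=\mathbf 1$, and let $y$ equal $\frac12$ on the edges of a 5-cycle and 0 on its chords. This point is half the sum of five cliques, so it and its image under $\varphi$ lie in the correlation cone. It violates the 2-chorded odd cycle inequality [17, Sect. 4.4] by $\frac12$. Thus $\mathrm{err}_5\ge1/20$.

For (iii), fix a point $u\notin\mathrm{CUT}_7$ that satisfies the rounded psd inequalities (see [8, 9]). Then $\varphi(u)$ satisfies them too, as one sees by adding the coefficients $a_i$ of the spare nodes to $a_1$. So $\mathrm{err}_7$ is at least a positive constant.

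In all three cases, Theorem 1 applies for large $n$. □

Level $t$ of the *Lasserre hierarchy* for $\mathrm{CUT}_n$ consists of the vectors with entries $\tilde{\mathbb E}[(1-\sigma_i\sigma_j)/2]$. Here $\tilde{\mathbb E}$ is a linear functional on the functions of degree at most $2t$ on $\{\pm1\}^n$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le t$. Level $\lceil n/2\rceil$ is exact (Fawzi, Saunderson & Parrilo [11]), and so has rank zero.

**Corollary 2.** *Fix $0<\alpha<1$. The following relaxations of $\mathrm{CUT}_n$ have Chvátal rank $\Theta(n^{7/2})$, with constants depending on $\alpha$:*

*(i) level $t$ of the Lasserre hierarchy, for $1\le t\le(1-\alpha)n/2$;*

*(ii) the polytope defined by all valid inequalities that involve at most $(1-\alpha)n$ nodes.*

*Proof.* For odd $k$, let $u$ have all entries equal to $k/(2k-2)$. Its entries sum to $k^2/4$, while a cut has at most $(k^2-1)/4$ edges. So $u$ has distance at least $1/(2k^2)$ from $\mathrm{CUT}_k$.

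For (i), take $k=2t+1$. Laurent [15] showed that $u$ lies in level $t$. Substituting $\sigma_1$ for the spare variables shows that $\varphi(u)$ does too.

For (ii), let $k$ be the least odd integer above $(1-\alpha)n$. On any $k-1$ nodes, $u$ is a convex combination of the zero vector and the average of the balanced cuts. So $\varphi(u)$ satisfies every valid inequality on fewer than $k$ nodes.

In both cases $m\ge\alpha n-2$, and Theorem 1 applies for large $n$. □

### 6.2 Extended Formulations

A *linear lift* of size $R$ represents a convex set as an affine image of an affine section of $\mathbb R^R_+$. A *semidefinite lift* of size $R$ uses the cone of psd matrices of order $R$ instead. Passing to an affine section of the set does not increase the size of either kind of lift.

Put $k=\lfloor n/2\rfloor$. By Theorem 1(b), there is $c'>0$ such that, for large $n$,
$$\mathrm{rk}(K)<c'n^{7/2}\quad\Longrightarrow\quad\mathrm{err}_k(K)\le2^{-c'n^2}.\tag{9}$$

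Each $Q_k$ has a face affinely isomorphic to $\mathrm{BQP}_h$ for some $h\ge k-2$. For BQP and CUT, it is the whole polytope. For $\mathcal P_k$ (see [17, Proposition 8]) and $\mathrm{PAR}_k$, it is the zero set of
$$1-x_k+\sum_{a<k}(x_a-y_{ak})\qquad\text{and}\qquad y_{12}+\sum_{a>2}(1+y_{12}-y_{1a}-y_{2a}),\tag{10}$$
respectively. The case MCUT follows by complementing. The functions (10) take non-negative integer values on the vertices, and their coefficient vectors have $\ell_1$ norm $O(k)$.

**Corollary 3.** *There is $c''>0$ such that, for large $n$, a relaxation of $Q_n$ has Chvátal rank $\Theta(n^{7/2})$ if it has a linear lift of size at most $2^{c''n}$ or a semidefinite lift of size at most $2^{n^{1/7}}$.*

*Proof.* Suppose that $\mathrm{rk}(K)<c'n^{7/2}$, and put $\gamma=2^{-c'n^2}$. Let $\hat K$ be the section of $K[k]$ by the affine hull of the face above, written in the coordinates of $\mathrm{BQP}_h$.

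By (9), each point of the section is within $\gamma$ of a point $p\in Q_k$. The function (10) is $O(k\gamma)$ at $p$. So any convex decomposition of $p$ puts weight $O(k\gamma)$ on the vertices outside the face. Hence $\hat K$ contains $\mathrm{BQP}_h$ and lies within $O(k\gamma)$ of it.

*Linear lifts.* Braun et al. [2] proved that a polyhedron needs a linear lift of size $2^{\Omega(h)}$ if it contains $\mathrm{BQP}_h$ and satisfies
$$\sum_{i\in S}x_i-2\sum_{\{i,j\}\subseteq S}y_{ij}\le2\qquad(S\subseteq V_h).$$
These inequalities hold on $\mathrm{BQP}_h$ with right-hand side 1, so they hold on $\hat K$. This gives the linear case.

*Semidefinite lifts.* We use two results of Lee, Raghavendra & Steurer [16, Sects. 3 and 5]. Let $\ell\ge3$ be odd. A degree-$\ell$ pseudo-density is a function $D$ on $\{0,1\}^\ell$ with $\mathbb ED=1$ and $\mathbb E[Dg^2]\ge0$ whenever $\deg g\le\ell/2$.

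- There is such a $D$ with $\|D\|_\infty\le\ell^{3/2}$ and $\mathbb E[D\cdot(\sum_iw_i-\ell/2)^2]=0$.
- Suppose that $f:\{0,1\}^\ell\to[0,1]$ has $\mathbb E[Df]<-\varepsilon$ with $0<\varepsilon\le1$, and that $h\ge2\ell$. Consider the matrix $(f(w_S))$, indexed by the $\ell$-subsets $S$ of $V_h$ and by $w\in\{0,1\}^h$. For an absolute constant $c_2>0$, its psd rank is at least
$$\Big(\frac{c_2\,\varepsilon h}{\ell^3\|D\|_\infty\log h}\Big)^{\ell/4}\Big(\frac{\varepsilon}{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Ef}.$$

Take $f(w)=\ell^{-2}\big((\sum_iw_i-\ell/2)^2-\frac18\big)$ and $\varepsilon=1/(9\ell^2)$, and let $\ell$ be an odd integer nearest to $h^{1/7}$. The bound is then $2^{\Omega(h^{1/7}\log h)}$.

Each $f(w_S)$ is an affine function on $\mathrm{BQP}_h$ with minimum $1/(8\ell^2)$, so it is non-negative on $\hat K$. By the factorisation theorem [12], a semidefinite lift of $\hat K$ of size $R$ bounds the psd rank of the matrix by $R+1$. Thus $R>2^{n^{1/7}}$ for large $n$. □

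The exponent $1/7$ comes only from [16]. Any stronger lower bound for semidefinite lifts of $2^{-\Omega(h^2)}$-approximations of $\mathrm{BQP}_h$ can be substituted in this proof.

### 6.3 Tractable Relaxations

Our last result makes no assumption about how the relaxations are represented.

**Corollary 4.** *Let $K_n$ be a relaxation of $Q_n$ for each $n$. If $\mathrm{rk}(K_n)<c'n^{7/2}$ for all large $n$, then deciding whether a given rational point lies in $K_n$ is NP-hard under Turing reductions.*

*Proof.* A membership test for $K_{2k}$ gives one for $K_{2k}[k]$. This convex body lies in the unit cube. By Subsect. 5.3, it contains an explicit ball of radius $k^{-O(1)}$. (For CUT and MCUT, apply the covariance mapping or complementing to the box given there.) By the theorem of Yudin and Nemirovskii [13, Sect. 4.3], we can therefore approximate the maximum of a linear function over it to within $1/8$, in polynomial time and with polynomially many membership tests.

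Suppose that the function has integer coefficients of size $k^{O(1)}$. By (9), for large $k$ its maximum over $K_{2k}[k]$ is within $1/8$ of its maximum over $Q_k$. The latter is an integer, so rounding recovers it exactly.

Computing such maxima over $Q_k$ is NP-hard. Indeed, unweighted max-cut on $h$ nodes is an integer linear objective on the face $\mathrm{BQP}_h$, and subtracting a polynomially large multiple of the function (10) confines the optimum to that face. □

So, unless P = NP, every sequence of relaxations with a polynomial-time membership test has rank between $c'n^{7/2}$ and $Cn^{7/2}$ for infinitely many $n$.
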